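\documentclass[11pt,leqno]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gph}{\operatorname{gph}}

\begin{document}

\title{On an order barrier for the semismooth$^*$ path-following method with linear predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether extrapolation can make the semismooth$^*$ path-following method of Roubal and Valdman more accurate. At each point of a uniform grid, we start from a fixed affine combination of earlier iterates and take a fixed number $m$ of Newton steps. Under the Newton estimate that uniform semismoothness$^*$ provides, this gives any order on smooth paths. For scalar convex equations with slopes between two positive constants, the original method needs no uniformity and follows Lipschitz paths with grid error $\mathcal{O}(h)$.

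We prove that these two improvements cannot be combined when the Newton steps are undamped and use one-sided derivatives. For each $m$ and each predictor, other than the original one, whose mean lag is at most one grid step, we construct a scalar, convex, piecewise linear, strongly monotone equation on which the method does not converge. Uniform semismoothness$^*$ fails at one instant only, yet the grid error stays away from zero for all small step sizes and all starting values. Hence a predictor that converges on all such equations has order only $2^m$ on the class of smooth problems, and the original predictor is the unique one with the smallest error constant.
\end{abstract}

\section{Introduction}

The semismooth$^*$ Newton method was proposed in 2021 by H. Gfrerer and J. Outrata \cite{GO21} for inclusions $0\in G(x)$, where $G:\R^n\rightrightarrows\R^n$ has a closed graph. A step from a point $z$ first selects $(\hat x,\hat y)\in\gph G$ near $(z,0)$, which is called the approximation step. It then returns
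\[
z^+=\hat x-A^{-1}B\hat y,
\]
where the rows of the matrices $A$ and $B$ come from the graph of the limiting coderivative $D^*G(\hat x,\hat y)$. T. Roubal and J. Valdman \cite{RV} used this step to follow a path $x:[0,T]\longrightarrow\R^n$ such that
\begin{equation}\label{eqIncl}
0\in F(t,x(t))\quad\text{for each}\quad t\in[0,T].
\end{equation}
By a \emph{predictor} we mean a vector $a=(a_1,\dots,a_K)\in\R^K$ with $\sum_j a_j=1$ and $a_K\neq0$. Their method for a uniform grid is the case $K=m=1$ of the following scheme.

\begin{algorithm}\label{alg}
Let a predictor $a$ and an integer $m\geq1$ be given.
\begin{enumerate}
\item Choose $N\geq K$, put $h:=T/N$ and $t_k:=kh$, choose starting values $x_0,\dots,x_{K-1}$, and put $k:=K$.
\item \textbf{Prediction:} compute $z_k:=\sum_{j=1}^K a_jx_{k-j}$.
\item \textbf{Correction:} starting from $z_k$, take $m$ Newton steps for $0\in F(t_k,\cdot)$, and call the result $x_k$.
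\item If $k<N$, increase $k$ by one and return to 2.
\end{enumerate}
\end{algorithm}

They proved in \cite[Theorem 5.1]{RV} that the grid error
\[
E_h:=\max_{0\leq k\leq N}\|x_k-x(t_k)\|
\]
is $\mathcal{O}(h)$ if the path is Lipschitz continuous, $F$ is uniformly semismooth$^*$ along it, and the steps obey uniform bounds. Two improvements suggest themselves. One is to drop uniformity, because it forbids the path to cross a kink, as happens when a diode switches. The other is to raise the order by extrapolation, as is customary in smooth continuation \cite{AG}. The secant predictor $z_k=2x_{k-1}-x_{k-2}$, for instance, requires no additional evaluation of $F$.

A. Dontchev, M. Krastanov, R. Rockafellar, and V. Veliov \cite{DKRV} obtained the grid error $\mathcal{O}(h^4)$ for strongly regular variational inequalities. Their method uses a derivative with respect to $t$ and solves two linearized variational inequalities at each grid point. N. Bastianello, A. Simonetto, and R. Carli \cite{BSC} analysed predictions, including extrapolation, followed by contractive first-order corrections. In molecular dynamics it is known that extrapolation can destabilize a truncated fixed-point corrector, see J. Kolafa \cite{Ko}. Recently, T. Roubal \cite{R26} showed that a poor choice of $(A,B)$ can stall the semismooth$^*$ Newton method. The failure studied below is different, because at each fixed time Newton's method solves our equations in finitely many steps from every starting point.

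We show that each of the two improvements is possible alone, and that no predictor achieves both. Our test problems are scalar equations $f(t,x)=0$ in which $f(t,\cdot)$ is convex with slopes between two positive constants and the path is Lipschitz continuous. The correction is the undamped Newton step with a one-sided derivative. On these problems the original method has $E_h=\mathcal{O}(h)$ without uniformity. The accuracy of a predictor is measured by its \emph{lag}
\[
\lambda(a):=\sum_{j=1}^K j\,a_j,
\]
the number of grid steps by which it trails a path of constant speed. The original predictor $a=(1)$ has lag one, and every predictor that is exact on straight lines has lag zero.

Our main result, Theorem \ref{thmMain}, says that \emph{for each $m$ and each $a\neq(1)$ with $\lambda(a)\leq1$ there is a piecewise linear test problem on which $E_h$ stays away from zero, for all small $h$ and all starting values}. The problem depends on $a$ and $m$, and it has to. On smooth problems the leading error term is proportional to $(\lambda(a)h)^{2^m}$. Thus, among the predictors that converge on all test problems, the one in \cite{RV} is the unique most accurate.

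The statement is modelled on the barrier of G. Dahlquist \cite{Da}, which bounds the order of A-stable multistep methods and singles out the trapezoidal rule, and on the barrier of S. Godunov \cite{Go} for linear monotone schemes. Here only convergence is required, and the difficulty is to make an error recur forever for an arbitrary predictor. Cycles caused by extrapolation were constructed for the heavy-ball method by L. Lessard, B. Recht, and A. Packard \cite{LRP} and by B. Goujaud, A. Taylor, and A. Dieuleveut \cite{GTD}. We know of no earlier result of this kind for Newton corrections and all linear predictors.

Section 2 fixes the notation and the test problems. Section 3 proves the two separate improvements and shows that a nonlinear predictor can combine them.

Section 4 contains the core of the construction, which concerns extrapolated iteration of step functions. In Section 5 we turn it into a path-following problem and prove the barrier.

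Section 6 interprets the construction as an electric circuit. It also shows that, for $m=1$, a single diode defeats the secant and the quadratic predictor.

\section{Preliminaries}

For a predictor $a$ we write $\|a\|:=\sum_j|a_j|\geq1$ and $c_j:=a_j+\dots+a_K$. For a sequence $y=(y_k)$ we put $V_k(y):=\sum_{j=1}^Kc_jy_{k+1-j}$. Since $c_1=1$, summation by parts gives
\begin{equation}\label{eqV}
V_k(y)-V_{k-1}(y)=y_k-\sum_{j=1}^Ka_jy_{k-j}.
\end{equation}
The path $x(\cdot)$ is always assumed to be Lipschitz continuous with a constant $\ell$. Then \eqref{eqV} yields
\begin{equation}\label{eqD}
D_h:=\max_{K\leq k\leq N}\Big\|x(t_k)-\sum_{j=1}^Ka_jx(t_{k-j})\Big\|\leq\ell h\sum_{j=1}^K|c_j|.
\end{equation}
The starting values are called \emph{exact} if $x_k=x(t_k)$ for $k<K$.

\begin{definition}[\cite{RV}]
Let $G_t:=F(t,\cdot)$. The mapping $F$ is \emph{uniformly semismooth$^*$ along the path} if for each $\varepsilon>0$ there is $\delta>0$ such that
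\[
|\langle x^*,u-x(t)\rangle-\langle y^*,y\rangle|\leq\varepsilon\|(x^*,y^*)\|\,\|(u-x(t),y)\|
\]
whenever $t\in[0,T]$, $(u,y)\in\gph G_t$, $\|(u-x(t),y)\|\leq\delta$, and $x^*\in D^*G_t(u,y)(y^*)$.
\end{definition}

The steps in \cite{RV} are chosen so that $\|(\hat x-x(t),\hat y)\|/\|z-x(t)\|$ and $\|A^{-1}\|\,\|(A\mid B)\|_F$ are bounded by fixed constants. For such steps, uniform semismoothness$^*$ and \cite[Lemma 5.1]{RV} give the estimate in the following condition.
\begin{itemize}
\item[(U)] For each $\varepsilon>0$ there is $\beta>0$ such that, for each $t\in[0,T]$ and each $z$ with $\|z-x(t)\|\leq\beta$, the Newton step at time $t$ is defined and $\|z^+-x(t)\|\leq\varepsilon\|z-x(t)\|$.
\end{itemize}

\begin{definition}\label{defConvex}
A \emph{convex problem} with \emph{slope ratio} $\kappa\geq1$ is the problem \eqref{eqIncl} with a continuous function $F=f:[0,T]\times\R\longrightarrow\R$ such that, for some $\sigma>0$, each $f(t,\cdot)$ is convex with one-sided derivatives in $[\sigma,\kappa\sigma]$. The problem is \emph{piecewise linear} if $f$ is piecewise affine in $(t,x)$ with finitely many pieces.
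\end{definition}

For scalar equations, a Newton step always means
\begin{equation}\label{eqNewton}
z^+=z-f(t,z)/A,\quad\text{where $A$ is either one-sided derivative of $f(t,\cdot)$ at $z$.}
\end{equation}
This is the semismooth$^*$ step with $(\hat x,\hat y)=(z,f(t,z))$ and $B=1$. The next lemma is the classical monotonicity of Newton's method for convex functions, see \cite[Section 13.3]{OR}.

\begin{lemma}\label{lemNewton}
For a convex problem and $e:=z-x(t)$ we have
\[
0\leq z^+-x(t)\leq\max\{(1-1/\kappa)e,\ -(\kappa-1)e\}.
\]
\end{lemma}
\begin{proof}
Write $f(t,z)=\bar Ae$ with $\bar A\in[\sigma,\kappa\sigma]$. Then $z^+-x(t)=(1-\bar A/A)e$, which gives the upper bound. Convexity gives $\bar Ae\leq Ae$, which is the lower bound.
\end{proof}

\section{Convergence under uniformity or convexity}

Under condition (U), every predictor is stable.

\begin{proposition}\label{propU}
If {\rm (U)} holds and the starting values are exact, then $E_h=o(D_h)$ as $h\to0$. In particular, $E_h=o(h^q)$ if $x(\cdot)$ is of class $C^q$ and the predictor is exact on polynomials of degree less than $q$.
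\end{proposition}
\begin{proof}
Fix any positive $\varepsilon\leq1/(1+\|a\|)$ and find $\beta$ from (U). By \eqref{eqD}, we have $(1+\|a\|)D_h\leq\beta$ for small $h$. If the errors before step $k$ are at most $D_h$, then $\|z_k-x(t_k)\|\leq(1+\|a\|)D_h$. Hence $\|x_k-x(t_k)\|\leq\varepsilon(1+\|a\|)D_h\leq D_h$, and the first claim follows by induction. For the second, Taylor's formula gives $D_h=\mathcal{O}(h^q)$.
\end{proof}

For smooth scalar equations, the leading error term depends on the predictor only through its lag.

\begin{proposition}\label{propSmooth}
Let $n=1$ and let $F=f$ be of class $C^2$ with $\nabla_xf(t,x(t))>0$ on $[0,T]$. Put $\chi(t):=\nabla_{xx}f(t,x(t))/(2\nabla_xf(t,x(t)))$. With exact starting values,
\[
E_h=\big(C\,\lambda(a)^{2^m}+o(1)\big)h^{2^m},\quad\text{where}\quad C:=\max_{t\in[0,T]}|\chi(t)|^{2^m-1}|\dot x(t)|^{2^m}.
\]
\end{proposition}
\begin{proof}
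Taylor's formula gives $z^+-x(t)=(\chi(t)+o(1))(z-x(t))^2$ as $z\to x(t)$, uniformly in $t$. So (U) holds, and $E_h=o(h)$ by Proposition \ref{propU}. Therefore $z_k-x(t_k)=-\lambda(a)\dot x(t_k)h+o(h)$ uniformly in $k$. Apply the first formula $m$ times.
\end{proof}

For convex problems, uniformity is unnecessary if the negative coefficients are small. We allow a perturbation of the prediction for later use.

\begin{proposition}\label{propConvex}
Consider a convex problem and a predictor such that $(\kappa-1)\alpha<1$, where $\alpha:=\sum_j\max\{-a_j,0\}$. Let the starting values be exact, and let each $z_k$ be perturbed by at most $\Lambda h$, where $\Lambda\geq0$. Then
\[
E_h\leq\frac{(\kappa-1)\big(\ell\sum_j|c_j|+\Lambda\big)}{1-(\kappa-1)\alpha}\,h.
\]
In particular, Algorithm \ref{alg} with nonnegative $a_j$ has $E_h\leq(\kappa-1)\lambda(a)\ell h$ on every convex problem.
\end{proposition}
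\begin{proof}
Let $D:=(\ell\sum_j|c_j|+\Lambda)h$ and let $E$ be the claimed bound. Then
\[
(\kappa-1)(\alpha E+D)=E\quad\text{and}\quad(1-1/\kappa)\big((1+\alpha)E+D\big)=E.
\]
If $x_i-x(t_i)\in[0,E]$ for $i<k$, then $-\alpha E-D\leq z_k-x(t_k)\leq(1+\alpha)E+D$ by \eqref{eqD}. By Lemma \ref{lemNewton}, the error lies in $[0,E]$ after the first Newton step and stays there during the others. For the last claim, note that $\sum_jc_j=\lambda(a)$.
\end{proof}

\begin{remark}\label{remLimiter}
A limiter, the usual way around Godunov's barrier \cite{vL}, combines the two improvements. Fix $\Lambda>\ell$ and replace $z_k$ by its projection onto the ball of radius $\Lambda h$ around $x_{k-1}$. With exact starting values, Proposition \ref{propConvex} for the predictor $(1)$ gives $E_h\leq(\kappa-1)(\ell+\Lambda)h$ on convex problems. In the setting of Proposition \ref{propU} with $q\geq2$, the unmodified iterates satisfy $\|z_k-x_{k-1}\|\leq\ell h+(2+\|a\|)D_h\leq\Lambda h$ for small $h$. The limiter is then inactive, and $E_h=o(h^q)$.
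\end{remark}

\section{Extrapolated iteration of staircases}

Throughout this section we assume that
\begin{equation}\label{eqStanding}
K\geq2,\qquad a_K>0,\qquad\lambda(a)\leq1.
\end{equation}
To the right of its zero, the Newton map of an increasing, convex, piecewise linear function is a nondecreasing step function lying below the diagonal. We construct such a step function on which the extrapolated iteration cannot come to rest without predicting a point to the left of the zero. In Section 5, an almost flat piece placed there will throw the iterate back to the right.

\begin{definition}
A \emph{staircase} is a function $S:\R\longrightarrow[0,\infty)$ given by \emph{values} $0=s_0<s_1<\dots<s_I$ and \emph{jumps} $b_1<\dots<b_I$, with $I\geq1$ and $s_i<b_i$, such that $S=0$ on $(-\infty,b_1)$ and $S=s_i$ on $[b_i,b_{i+1})$, where $b_{I+1}:=\infty$. Let $Z(S)$ be the set of its values and let
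\[
U(S):=Z(S)\cup\Big\{\sum_{j=1}^Ka_jy_j:\ y_1,\dots,y_K\in Z(S)\Big\}.
\]
\begin{enumerate}
\item[(i)] $S$ is \emph{generic} if no jump belongs to $U(S)$. In this case we fix $\gamma(S)>0$ such that each point of $U(S)$ is farther than $\gamma(S)$ from each jump, and each negative point of $U(S)$ is less than $-2\gamma(S)$. We put $\delta(S):=\gamma(S)/\|a\|$.
\item[(ii)] A staircase $S'$ is a \emph{$\delta$-refinement} of $S$ if $S'=S$ on $[b_1,\infty)$ and $S'\leq\delta$ on $(-\infty,b_1)$.
\item[(iii)] A \emph{state} of $S$ is a vector $\mathbf y=(y_{1-K},\dots,y_0)\in Z(S)^K$. Its \emph{orbit} is given by
\[
u_k:=\sum_{j=1}^Ka_jy_{k-j}\quad\text{and}\quad y_k:=S^m(u_k)\quad\text{for}\quad k\geq1,
\]
where $S^m$ is the $m$-th iterate. The state \emph{undershoots} if $u_k<0$ for some $k\geq1$.
\end{enumerate}
\end{definition}

A $\delta$-refinement keeps all old values. Its new values are at most $\delta$ and less than $s_1$. A $\delta$-refinement of a $\delta$-refinement is again a $\delta$-refinement. Undershooting survives small changes of this kind.

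\begin{lemma}\label{lemStable}
Let $S$ be generic and let $S'$ be a $\delta(S)$-refinement of $S$. Let $\mathbf y$ and $\mathbf y'$ be states of $S$ and $S'$ whose entries differ by at most $\delta(S)$. If $\mathbf y$ undershoots under $S$, then $\mathbf y'$ undershoots under $S'$.
\end{lemma}
\begin{proof}
If $u\in U(S)$ and $|u'-u|\leq\gamma(S)$, then $S(u')=S(u)\in U(S)$, and so $|S'(u')-S(u)|\leq\delta(S)\leq\gamma(S)$. By induction, the two orbits satisfy $|u_k'-u_k|\leq\gamma(S)$ and $|y_k'-y_k|\leq\delta(S)$ for each $k\geq1$. If $u_k<0$, then $u_k<-2\gamma(S)$, and hence $u_k'<0$.
\end{proof}

We shall detect undershooting by a balance law. Along an orbit that does not undershoot, $V_{k-1}$ has to pay exactly for all later differences $u_i-y_i$.

\begin{lemma}\label{lemBalance}
\begin{enumerate}
\item[{\rm(i)}] Let $y$ be a bounded sequence and $u_k:=\sum_ja_jy_{k-j}$. Suppose that $0\leq y_k\leq\mu u_k$ for each $k>k_1$, where $0<\mu<1$. Then $\sum_{k>k_1}u_k<\infty$ and
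\[
V_{k-1}(y)=\sum_{i\geq k}(u_i-y_i)\quad\text{for each}\quad k>k_1.
\]
\item[{\rm(ii)}] If a state of a staircase does not undershoot, then $y_k=0$ for all large $k$. Moreover,
\[
V_{k-1}(y)\geq u_k+a_Ks_1\quad\text{whenever}\quad k\geq1\ \text{ and }\ y_{k-1}>0=y_k.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) By \eqref{eqV}, we have $V_{k-1}-V_k=u_k-y_k\geq(1-\mu)u_k\geq0$ for $k>k_1$. Since $(V_k)$ is bounded, the series of $u_k$ converges. Hence $y_k\to0$ and $V_k\to0$, and the formula follows by summation.

(ii) Apply (i) with $k_1:=0$ and $\mu:=\max_is_i/b_i$. As $y_k\to0$ and $Z(S)$ is finite, $y_k$ vanishes eventually. Suppose that $y_{k-1}>0=y_k$, and let $i\geq k-1$ be the last index with $y_i>0$. Then $i+K>k$ and $u_{i+K}-y_{i+K}=a_Ky_i\geq a_Ks_1$. Keep the terms with indices $k$ and $i+K$ in the sum in (i).
\end{proof}

We also need a fact about the polynomial $P(\zeta):=\sum_{j=1}^Ka_j\zeta^j$. This is where the bound on the lag is used.

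\begin{lemma}\label{lemRoots}
Suppose that $\gcd\{j:a_j\neq0\}=1$. Then there is $\mu\in(1/2,1)$ such that each real root $r>1$ of $1-\mu P$ is simple, is the only complex root of modulus $r$, and satisfies
\begin{equation}\label{eqRoot}
\frac{1-\mu}{1-1/r}<1+\frac{a_K}{2}.
\end{equation}
\end{lemma}
\begin{proof}
Since $P(1)=1$ and $P'(1)=\lambda(a)\leq1$, there is $r_0>1$ such that $r(P(r)-1)/(r-1)<1+a_K/2$ for $1<r\leq r_0$. Fix any $\mu<1$ larger than $1/2$ and $1/r_0$, and let $\mu P(r)=1$ with $r>1$. If $r>r_0$, the left side of \eqref{eqRoot} is less than $1$. If $r\leq r_0$, we use that it equals $\mu r(P(r)-1)/(r-1)$. So \eqref{eqRoot} holds in both cases.

It remains to show that the other two requirements exclude only finitely many $\mu$. Multiple roots occur only when $1/\mu$ is a critical value of $P$. If $\zeta\neq r$ is a root with $|\zeta|=r$, then $(\zeta,\bar\zeta,r)$ belongs to the algebraic set
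\[
\Gamma:=\{(\zeta_1,\zeta_2,\zeta_3)\in\mathbb{C}^3:\ P(\zeta_1)=P(\zeta_2)=P(\zeta_3),\ \zeta_1\zeta_2=\zeta_3^2\}.
\]
The function $\pi:=P(\zeta_3)$ has finite fibres on $\Gamma$, so $\Gamma$ is a finite union of points and irreducible curves. It suffices to prove that $\zeta_1=\zeta_3$ on each of these curves.

On the compact Riemann surface of such a curve, $\zeta_1,\zeta_2,\zeta_3$, and $\pi$ are nonconstant meromorphic functions. Let $n_1,n_2,n_3$, and $n_\pi$ be their orders at some point. If $n_\pi<0$, then each $n_i$ equals $n_\pi/K$. Otherwise each $n_i$ equals $0$ or $n_\pi/j_0$, where $j_0:=\min\{j:a_j\neq0\}$, and $n_1+n_2=2n_3$ forces $n_1=n_2=n_3$. Thus $\zeta_1/\zeta_3$ has no zeros and no poles, so it is a constant $\omega$. Then $P(\omega\zeta)\equiv P(\zeta)$, that is, $\omega^j=1$ whenever $a_j\neq0$. Hence $\omega=1$.
\end{proof}

Now we make one given state undershoot by adding steps at a much smaller scale. On these steps the orbit decays geometrically, and we then cut it off at a cost that the balance law does not allow.

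\begin{lemma}\label{lemOne}
Let $S$ be generic, let $\mathbf y$ be a state of $S$ with $y_0>0$, and let $\delta>0$. Then $\mathbf y$ undershoots under some generic $\delta$-refinement of $S$.
\end{lemma}
\begin{proof}
Suppose that $d:=\gcd\{j:a_j\neq0\}>1$. Then the terms $y_{dk}$ form an orbit for the predictor $(a_d,a_{2d},\dots,a_K)$, which gives the same sets $U(\cdot)$. Its lag is $\lambda(a)/d<1$, so it has at least two entries and satisfies \eqref{eqStanding}. Hence we may assume that $d=1$.

We may also assume that $\mathbf y$ does not undershoot under $S$, since otherwise $S$ itself will do. Let $(u_k,y_k)$ be its orbit. By Lemma \ref{lemBalance}, there is a last index $k_0\geq0$ with $y_{k_0}>0$. For $k_1:=k_0+K$ we have
\[
u_{k_1}=a_Ky_{k_0}>0=y_{k_1}\quad\text{and}\quad u_k=0\quad\text{for each}\quad k>k_1.
\]

\emph{Step 1. The orbit under a refinement.}
For each $k\geq1$ with $y_k=0<u_k$, let $i_k\in\{0,\dots,m-1\}$ be the unique index such that $S^{i_k}(u_k)\in(0,b_1)$. For a function $R:\R\longrightarrow[0,1]$, define sequences $w=w[R]$ and $v=v[R]$ by $w_k:=0$ for $k\leq0$ and, for $k\geq1$, by
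\[
v_k:=\sum_{j=1}^Ka_jw_{k-j},\qquad
w_k:=\begin{cases}0&\text{if }y_k>0,\\ R^{m-1-i_k}(1)&\text{if }y_k=0<u_k,\\ R^m(v_k)&\text{if }u_k=0.\end{cases}
\]
Let $R$ be a staircase with largest value $1$ and last jump $b$. Fix any $\eta>0$ such that $\eta<\min\{\delta,\delta(S),s_1,b_1/b\}$ and $\eta(b+\|a\|)$ is less than each positive point of $U(S)$. Then
\[
S'(u):=\eta R(u/\eta)\quad\text{for }u<b_1,\qquad S'(u):=S(u)\quad\text{for }u\geq b_1,
\]
defines a $\delta$-refinement of $S$. The orbit of $\mathbf y$ under $S'$ is
\begin{equation}\label{eqFine}
u_k'=u_k+\eta v_k,\qquad y_k'=y_k+\eta w_k.
\end{equation}
This follows by induction, because $|\eta v_k|\leq\gamma(S)$. Indeed, if $y_k>0$, all $m$ applications of $S'$ give the old values. If $y_k=0<u_k$, the first $i_k$ applications give the old values and the next one gives $\eta$. If $u_k=0$, all of them take place below $b_1$.

Each point of $U(S')$ lies within $\gamma(S)$ of $U(S)$, so no old jump belongs to $U(S')$. Moving the new jumps slightly to the left makes $S'$ generic. It changes neither the values of $S'$ nor its restriction to the finite set $U(S')$, so the orbit is unchanged. It therefore suffices to find $R$ such that the orbit \eqref{eqFine} undershoots.

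\emph{Step 2. A linear profile.}
Take $\mu$ from Lemma \ref{lemRoots}, and put $\nu:=\mu^{1/m}$ and $R_0(v):=\min\{\max\{\nu v,0\},1\}$. For each integer $M\geq1$, the function $\lfloor MR_0\rfloor/M$ is a staircase with largest value $1$. Suppose that $u_k=0$ and $v_k[R_0]<0$ for some $k$. As $R_0$ is continuous, the same holds for $R:=\lfloor MR_0\rfloor/M$ with large $M$. Then $u_k'<0$, and we are done.

Otherwise, $w:=w[R_0]$ and $v:=v[R_0]$ satisfy $0\leq w_k\leq\mu v_k$ for $k>k_1$. By Lemma \ref{lemBalance}(i), both are summable, so $w_k=\mu v_k$ for all large $k$. Infinitely many $w_k$ are positive. Indeed, $w_{k_1}>0$, and if $i\geq k_1$ were the last index with $w_i>0$, then $v_{i+K}=a_Kw_i>0$ would give $w_{i+K}>0$.

Let $W(\zeta):=\sum_{k\geq1}w_k\zeta^k$. Then $(1-\mu P)W$ is a polynomial and $W$ is not, so $W$ is rational with a finite radius of convergence $r\geq1$. By Pringsheim's theorem \cite[Theorem IV.6]{FS}, a power series with nonnegative coefficients and a finite positive radius of convergence $r$ is singular at $r$. Hence $\mu P(r)=1$, and $r\neq1$ because $\mu<1$. By Lemma \ref{lemRoots}, $r$ is a simple pole of $W$ and its only pole of modulus $r$. Therefore $r^kw_k$ tends to a positive limit, and Lemma \ref{lemBalance}(i) gives
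\begin{equation}\label{eqRatio}
\lim_{k\to\infty}\frac{V_{k-1}(w)}{v_k}=\lim_{k\to\infty}\frac{(1-\mu)\sum_{i\geq k}v_i}{v_k}=\frac{1-\mu}{1-1/r}<1+\frac{a_K}{2}.
\end{equation}

\emph{Step 3. The cut.}
For large $k$, the computation of $w_k$ evaluates $R_0$ at the points $v_k,\nu v_k,\dots,\nu^{m-1}v_k$, and $v_k$ decreases strictly to zero. So we can fix $k^*>k_1$ in this range with the following properties: $w_{k^*-1}>0$, $V_{k^*-1}(w)<(1+a_K/2)v_{k^*}$, and $\nu^{m-1}v_{k^*}$ is less than all positive points at which $R_0$ was evaluated earlier. Choose $\rho>\nu^{m-1}v_{k^*}$ that is still less than all those points. Let $R_1:=0$ on $(-\infty,\rho)$ and $R_1:=R_0$ on $[\rho,\infty)$.

Then $w_k[R_1]=w_k$ for $k<k^*$ and $w_{k^*}[R_1]=0$. Up to step $k^*$, the function $R_1$ is evaluated only at points of continuity, and the last of them lies below $\rho$. All positive values of $R_1$ exceed a fixed number larger than $v_{k^*}/2$, since $R_1(\rho)\geq\mu v_{k^*}$ and $\mu>1/2$. Consequently, for large $M$, the staircase $R:=\lfloor MR_1\rfloor/M$ satisfies
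\[
w_{k^*-1}[R]>0=w_{k^*}[R]\quad\text{and}\quad V_{k^*-1}(w[R])<v_{k^*}[R]+a_Ks,
\]
where $s$ is the smallest positive value of $R$. Since $k^*>k_1$, we have $y_{k^*-K}=\dots=y_{k^*}=0$. By \eqref{eqFine},
\[
y'_{k^*-1}>0=y'_{k^*}\quad\text{and}\quad V_{k^*-1}(y')<u'_{k^*}+a_K\eta s.
\]
As $\eta s$ is the smallest positive value of $S'$, Lemma \ref{lemBalance}(ii) shows that $\mathbf y$ undershoots under $S'$.
\end{proof}

Each refinement creates new states, so treating them one at a time would never end. However, a state has only $K$ entries, and therefore it misses one of any $K+1$ scales.

\begin{proposition}\label{propAll}
Each generic staircase $S_0$ has a generic refinement $S$ such that every state of $S$ whose last entry is a positive value of $S_0$ undershoots.
\end{proposition}
\begin{proof}
We construct generic staircases $S_1,\dots,S_K$. Given $S_i$, apply Lemma \ref{lemOne} in turn to the finitely many states of $S_i$ with positive last entry. Each time, refine the current staircase, and take $\delta$ no larger than $\delta(\cdot)$ of any staircase met so far. Call the result $S_{i+1}$. By Lemma \ref{lemStable}, all these states undershoot under $S_{i+1}$. Moreover, $S:=S_K$ is a $\delta(S_i)$-refinement of $S_i$ for each $i$.

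Fix any state $\mathbf y'$ of $S$ whose last entry is a positive value of $S_0$. The $K$ sets $Z(S_{i+1})\setminus Z(S_i)$, $0\leq i<K$, are disjoint, and none contains the last entry. So for some $i$ the set contains no entry of $\mathbf y'$. Replace by zero all entries outside $Z(S_i)$ and call the result $\mathbf y$. The replaced entries lie outside $Z(S_{i+1})$, hence they are at most $\delta(S_{i+1})$. Since $\mathbf y$ undershoots under $S_{i+1}$, Lemma \ref{lemStable} shows that $\mathbf y'$ undershoots under $S$.
\end{proof}

\section{The order barrier}

We no longer assume \eqref{eqStanding}. First we realize a staircase as a Newton map.

\begin{lemma}\label{lemReal}
Let $S$ be a staircase and let $\gamma>0$. Put $s_{-1}:=m$ and $b_0:=-\gamma$. Then there are $0<\sigma_{-1}<\sigma_0<\dots<\sigma_I$ such that
\[
\varphi(u):=\max_{-1\leq i\leq I}\sigma_i(u-s_i)
\]
vanishes at $0$ and has the kinks $b_0,\dots,b_I$. Away from the kinks, a Newton step for $\varphi$ sends $u$ to $m$ if $u<-\gamma$, and to $S(u)$ if $u>-\gamma$. At a kink it gives one of the two adjacent values.
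\end{lemma}
\begin{proof}
Put $\sigma_{-1}:=1$ and $\sigma_i:=\sigma_{i-1}(b_i-s_{i-1})/(b_i-s_i)$ for $0\leq i\leq I$. Each factor exceeds one, and the lines with indices $i-1$ and $i$ meet at $b_i$. As the slopes and the points $b_i$ increase, the line with index $i$ is the largest exactly between $b_i$ and $b_{i+1}$, where $b_{-1}:=-\infty$. A Newton step that uses this line returns its zero $s_i$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thmMain}
Let $a\neq(1)$ be a predictor with $\lambda(a)\leq1$, let $m\geq1$, and let $0<\tau<T$. Then there are a piecewise linear convex problem and an integer $J$ with the following property. For each step size $h\leq\tau/(K+1)$, all starting values, and all choices of one-sided derivatives in \eqref{eqNewton}, Algorithm \ref{alg} gives
\[
x_k-x(t_k)\geq t_k-\tau
\]
for at least one of any $J$ consecutive grid points in $(\tau,T]$. In particular, $E_h\geq T-\tau-Jh$.

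The problem is semismooth$^*$ at every point of its graph. It is uniformly semismooth$^*$ along the path on each closed time interval that does not contain $\tau$.
\end{theorem}

\begin{proof}
Note that $K\geq2$.

\emph{Step 1. The staircase.}
Let $S_0$ be a generic staircase with the values $0,1,\dots,m$ and jumps $\beta_i\in(i,i+1)$, $1\leq i\leq m$. Put $g_i:=i$ for $1\leq i\leq m$.

If $a_K<0$, put $S^*:=S_0$, $L:=m$, and $J:=K$, and fix any positive $\gamma<|a_K|/(2K+1)$.

If $a_K>0$, take $S$ from Proposition \ref{propAll} and put $\gamma:=\gamma(S)$. Find $J\geq K$ such that each of the finitely many states in that proposition undershoots within $J$ steps. Fix an integer $n_0\geq K$ and a number $Q$ such that
\[
\frac{mK\|a\|}{n_0}\leq\gamma\quad\text{and}\quad Q>\frac{(2K+1)(\|a\|+2)}{a_K}.
\]
Note that $Q>2$. Put $L:=m(n_0+1)$, and for $m<i\leq L$ put $g_i:=Qg_{i-1}$ and $\beta_i:=2g_i$. Let $S^*$ be the staircase obtained from $S$ by adding these values $g_i$ and jumps $\beta_i$. They will keep the error alive for the first $n_0$ grid steps after $\tau$.

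In both cases $g_i<\beta_i\leq2g_i$ for $i\leq L$, and $\beta_i<g_{i+1}$ for $i<L$. All values of $S^*$ other than $g_1,\dots,g_L$ are less than $1$. Let $\varphi$, $\sigma_i$, and $s_i$ be given by Lemma \ref{lemReal} for $S^*$ and $\gamma$. A Newton step for $\varphi$ sends $g_i$ to $g_{i-1}$ when $i\geq2$. Hence
\begin{equation}\label{eqDown}
\text{if the first of $m$ Newton steps ends at $g_i$ with $i\geq m$, the last ends at $g_{i-m+1}\geq1$.}
\end{equation}
In particular, $m$ steps from any $u<-\gamma$ end at $1$.

\emph{Step 2. The problem.}
For a large $\ell$, to be fixed in Step 3, define
\begin{equation}\label{eqProblem}
x(t):=\ell\max\{\tau-t,0\}\quad\text{and}\quad f(t,x):=\max_i\sigma_i\big(x-x(t)-s_i|t-\tau|\big).
\end{equation}
This is a piecewise linear convex problem with the path $x(\cdot)$. Its graph is a finite union of closed convex sets, so it is semismooth$^*$ by \cite[Section 3]{GO21}. For $t\neq\tau$ we have
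\[
f(t,x)=|t-\tau|\,\varphi\Big(\frac{x-x(t)}{|t-\tau|}\Big).
\]
Thus $f(t,\cdot)$ is affine on an interval around $x(t)$ whose radius is proportional to $|t-\tau|$, which gives the uniformity claimed.

Newton steps commute with affine changes of the variable, and at $t=\tau$ a single step gives $x(\tau)$. Hence
\begin{equation}\label{eqApriori}
0\leq x_k-x(t_k)\leq g_L|t_k-\tau|\quad\text{for each}\quad k\geq K.
\end{equation}
Since \eqref{eqProblem} makes sense for all $t$, we let the algorithm run beyond $T$. Put $\theta_k:=(t_k-\tau)/h$. For $\theta_k>0$ put $y_k:=x_k/(t_k-\tau)$ and $u_k:=z_k/(t_k-\tau)$. Then $y_k\in Z(S^*)$ is obtained from $u_k$ by $m$ Newton steps for $\varphi$, and
\begin{equation}\label{eqScaled}
u_k=\sum_{j=1}^Ka_j\Big(1-\frac{j}{\theta_k}\Big)y_{k-j}\quad\text{if}\quad\theta_k>K.
\end{equation}
If $\theta_k\geq1/2$, the factor $1-K/\theta_{k+K}$ of $a_Ky_k$ in $u_{k+K}$ is at least $1/(2K+1)$. We have to show that $y_k\geq1$ for at least one of any $J$ consecutive indices with $\theta_k>0$.

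\emph{Step 3. The kink of the path creates an error.}
Fix $\omega\in(0,1/2]$ with $\omega|a_{K-1}|\leq|a_K|/2$. Let $i$ be the last index with $\theta_i\leq-\omega$, and put $k:=i+K$. Then $i\geq K$ because $h\leq\tau/(K+1)$, and $1/2\leq\theta_k<K$. We have
\[
\sum_{j=1}^Ka_jx(t_{k-j})=\ell h\big(a_K|\theta_i|+a_{K-1}\max\{-\theta_{i+1},0\}\big).
\]
If $\theta_{i+1}\geq0$, the second term vanishes. Otherwise $|\theta_i|>1$ and $|\theta_{i+1}|<\omega$. In both cases the sum has the sign of $a_K$ and modulus at least $\ell h\omega|a_K|$. By \eqref{eqApriori}, it differs from $z_k$ by at most $\|a\|g_LKh$. We fix $\ell$ so large that
\[
\ell\omega|a_K|/K-\|a\|g_L>\max\{\beta_L,\gamma\}.
\]
Then $u_k>\beta_L$ if $a_K>0$, and $u_k<-\gamma$ if $a_K<0$. By \eqref{eqDown}, in both cases
\begin{equation}\label{eqStart}
y_k=g_{L-m+1}\geq1\quad\text{for some $k$ with}\quad1/2\leq\theta_k<K.
\end{equation}

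\emph{Step 4. The case $a_K<0$.}
Here each $y_k$ equals $0$ or $1$. Suppose that $\theta_k\geq1/2$, $y_k=1$, and $y_{k+1}=\dots=y_{k+K-1}=0$. Then \eqref{eqScaled} gives $u_{k+K}\leq-|a_K|/(2K+1)<-\gamma$, so $y_{k+K}=1$. Together with \eqref{eqStart}, this proves the theorem in this case. From now on, let $a_K>0$.

\emph{Step 5. The error survives for $n_0$ steps.}
Let $\theta_k\geq1/2$ and $m<i\leq L$. We claim that
\begin{equation}\label{eqChain}
y_k\geq g_i\ \text{ and }\ y_{k+1},\dots,y_{k+K-1}<g_i\quad\text{imply}\quad y_{k+K}\geq g_{i-m}.
\end{equation}
Indeed, the intermediate values are at most $g_{i-1}$, so \eqref{eqScaled} gives
\[
u_{k+K}\geq\Big(\frac{a_KQ}{2K+1}-\|a\|\Big)g_{i-1}>2g_{i-1}\geq\beta_{i-1},
\]
and \eqref{eqDown} applies. Thus a term $y_k\geq g_i$ is followed, after at least one and at most $K$ steps, by a term that is at least $g_{i-m}$. We start from \eqref{eqStart}, where $L-m+1=mn_0+1$, and use this $n_0$ times. We obtain indices with $y_k\geq1$ that are at most $K$ apart, the last of which has $\theta_k\geq n_0$.

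\emph{Step 6. The error recurs forever.}
It remains to show that if $\theta_k\geq n_0$ and $y_k\geq1$, then one of $y_{k+1},\dots,y_{k+J}$ is at least $1$. Suppose that all of them are less than $1$.

If one of $y_{k-K+1},\dots,y_k$ exceeds $m$, let $k'$ be the last such index. Then $\theta_{k'}\geq1$, and \eqref{eqChain} with $i=m+1$ gives $y_{k'+K}\geq1$. This is a contradiction, because $k<k'+K\leq k+J$.

Hence $(y_{k-K+1},\dots,y_k)$ is a state of $S$ whose last entry is a positive value of $S_0$. Let $(\bar u_i,\bar y_i)$ be its orbit under $S$. We show by induction on $i=1,\dots,J$ that
\[
|u_{k+i}-\bar u_i|\leq\gamma\quad\text{and}\quad y_{k+i}=\bar y_i.
\]
The inequality follows from \eqref{eqScaled}, the induction hypothesis, and $mK\|a\|/n_0\leq\gamma$. It shows that $u_{k+i}$ is not a jump of $S$ and that $S(u_{k+i})=S(\bar u_i)$. Since $y_{k+i}<1$, \eqref{eqDown} shows that the first Newton step ends below $m$. So this step uses neither the leftmost piece of $\varphi$ nor a piece added in passing from $S$ to $S^*$, and it ends at $S(\bar u_i)$. The remaining steps start from points of $Z(S)$, which are not kinks, so they agree with $S$. Thus $y_{k+i}=S^m(\bar u_i)=\bar y_i$.

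By the choice of $J$, there is $i\leq J$ with $\bar u_i<0$, and then $\bar u_i<-2\gamma$. Hence $u_{k+i}<-\gamma$ and $y_{k+i}=1$, a contradiction.
\end{proof}

Together with Section 3, the theorem determines the lags that are compatible with convergence.

\begin{corollary}\label{cor}
Fix $m\geq1$. Call a predictor \emph{safe} if Algorithm \ref{alg}, with exact starting values and the steps \eqref{eqNewton}, has $E_h\to0$ on every piecewise linear convex problem. Then:
\begin{enumerate}
\item[{\rm(i)}] the set of lags of safe predictors is $[1,\infty)$, and $(1)$ is the only safe predictor with lag one;
\item[{\rm(ii)}] on each problem from Proposition \ref{propSmooth} with $C>0$, every safe predictor has order exactly $2^m$, and every safe predictor other than $(1)$ has a strictly larger error constant than $(1)$.
\end{enumerate}
\end{corollary}
\begin{proof}
By Theorem \ref{thmMain}, a safe predictor $a\neq(1)$ has $\lambda(a)>1$. Predictors with nonnegative entries are safe by Proposition \ref{propConvex}, and their lags fill $[1,\infty)$. This proves (i), and (ii) follows from Proposition \ref{propSmooth}.
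\end{proof}

\begin{remark}\label{remSharp}
The problem in Theorem \ref{thmMain} must depend on both $m$ and $a$. If $m$ is at least the number of pieces, the correction is exact. The predictor $z_k=x_{k-1}+(x_{k-1}-x_{k-K})/(K-1)$ has lag zero, and by Proposition \ref{propConvex} it converges on all convex problems with $\kappa<K$. So the barrier concerns methods that are fixed before the slope ratio is known.
\end{remark}

\section{Application to electric circuits}

With the notation of Lemma \ref{lemReal}, the function in \eqref{eqProblem} can be written as
\[
f(t,x)=\sigma_{-1}x+\sum_{i=0}^I(\sigma_i-\sigma_{i-1})\max\{x-e_i(t),0\}-p(t),
\]
where $e_i(t):=x(t)+b_i|t-\tau|$ and $p(t):=\sigma_{-1}(x(t)+m|t-\tau|)$. Thus $f(t,x)=0$ is Kirchhoff's current law at a node with voltage $x$, fed by a current source $p$. The node is grounded through a resistor and through parallel branches, each made of an ideal diode, a resistor, and a voltage source.

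The general construction may need many diodes, and we have not estimated their number. For the two most common extrapolations and $m=1$, one diode with a fixed characteristic is enough.

\begin{example}
Consider the equation
\[
\tfrac{1}{16}x-p(t)+\tfrac{15}{16}\max\{x,0\}=0,
\]
which has the form of the circuit models in \cite[Section 7]{RV}. Its solution is $p(t)$ when $p(t)\geq0$ and $16p(t)$ otherwise. The step \eqref{eqNewton} returns $p(t)$ from $z>0$ and $16p(t)$ from $z<0$. Let $m=1$ and $h\leq\tau/3$, take exact starting values, and label each grid point by $\theta=(t_k-\tau)/h$.
\begin{enumerate}
\item[(i)] \emph{Quadratic extrapolation.} Let $a=(3,-3,1)$ and $p(t)=t-\tau$, and measure $x$ in units of $h$. The iterates are correct up to and including the grid point $\theta=\phi\in(0,1]$. The next prediction is $16-29\phi$. If it leads to the correct value, then $\phi\leq16/29$, and the prediction after it is $16\phi-13<0$. So at some $\theta>1$ the wrong value $16\theta$ follows a correct one.

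Whenever this happens, the next prediction is at least $48\theta-3(\theta-1)-16>0$. The one after it is $3(\theta+1)-48\theta+(\theta-1)<0$. Hence, from then on, the error equals $15(t_k-\tau)$ at every second grid point.

\item[(ii)] \emph{The secant predictor.} Let $a=(2,-1)$ and $p(t)=(t-\tau)^2$, and measure $x$ in units of $h^2$. The path is a parabola that only touches the kink. After two correct values the prediction is $\theta^2-2$, so the first wrong value $16\theta^2$ appears at some $\theta\in[-\sqrt2,1-\sqrt2]$.

If a wrong value at $\theta$ follows a correct one, the next two predictions are
\[
32\theta^2-(\theta-1)^2>0\quad\text{and}\quad2(\theta+1)^2-16\theta^2<0.
\]
Both inequalities hold for $\theta\leq1-\sqrt2$ and for $\theta\geq2-\sqrt2$, which covers $\theta,\theta+2,\theta+4,\dots$. Hence, from then on, the error equals $15(t_k-\tau)^2$ at every second grid point.
\end{enumerate}
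In both cases the original method has $E_h=\mathcal{O}(h)$ by Proposition \ref{propConvex}.
\end{example}

\section{Conclusion}

We have shown that the uniformity assumption of \cite{RV} can be dropped for scalar convex problems, and that the order can be raised when it is kept. No fixed linear predictor followed by a fixed number of undamped Newton steps does both. A single instant at which uniformity fails can produce an error that persists to the end of the interval, however fine the grid is. Among the predictors that avoid this, the previous iterate is the unique most accurate.

The barrier does not apply to nonlinear predictors, as Remark \ref{remLimiter} shows. We have not treated predictors that use derivatives with respect to $t$, damped corrections, or other approximation steps. It also remains open whether every safe predictor has nonnegative entries, and how large the slope ratio must be to defeat a given predictor.

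\end{document}
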